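# FINITE DETERMINACY OF STRONG OPTIMALITY FOR BANG-BANG AND SINGULAR TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study strong local optimality for a Mayer problem with real analytic data, where the controls appear linearly and range over a simplex. Nothing is assumed about the second variation. We assume that the reference trajectory has no abnormal multiplier and that, along every multiplier, at most two vector fields maximize the Hamiltonian at any time. When two do, the multiplier must not annihilate all their Lie brackets of length two and three. We prove that a minimizer is then a finite concatenation of bang arcs and of singular arcs satisfying the strict Kelley condition, and that the optimality of such a concatenation is equivalent to its optimality in a finite-dimensional subproblem. Consequently, strict optimality and nonoptimality both occur at a polynomial rate, and each is determined by a finite jet of the data along the trajectory. A polynomial example with one switching shows that length three cannot be replaced by length four.

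**Key words.** optimal control, bang-bang controls, singular arcs, strong local optima, finite determinacy, Łojasiewicz inequality

**AMS subject classifications.** Primary, 49K15; Secondary, 49K30, 32B20

## 1. Introduction

Agrachev, Stefani, and Zezza [ASZ02] showed that the strong local optimality of a regular bang-bang extremal can be certified by a finite-dimensional problem. If the switchings are simple and satisfy a strict Legendre condition, it suffices that the second variation with respect to the switching times and the initial point be positive definite. Their theorem raises a more general question. Is strong local optimality itself a finite-dimensional property, or is this true only of its second order approximation? When the second order test is inconclusive, does some finite order settle the matter?

For regular problems of the calculus of variations the answer is classical. Broken extremals, or a Lyapunov–Schmidt reduction, give an equivalent finite-dimensional problem, and for analytic data one then applies the Łojasiewicz inequality; see [Mil63, Sim83]. When the controls are bounded and appear linearly, the implicit function theorem behind this argument is not available. The maximized Hamiltonian need not have a flow, and new bang or singular arcs can appear arbitrarily close to the reference trajectory.

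In this paper we answer the question for analytic problems without abnormal multipliers, when at most two vector fields maximize the Hamiltonian at the same time. The answer depends on the Lie brackets of these two fields. If some bracket of length at most three is not annihilated by the multiplier, then there is an exact finite-dimensional reduction (Theorem 2.5). In that case the cost either grows at a polynomial rate, or can be decreased at a polynomial rate, or has a local minimum attained along a curve of trajectories (Theorem 2.6). If the first such bracket has length four, these conclusions can fail, even for a bang-bang trajectory with one switching (Theorem 2.9). For the normal extremals considered in [ASZ02], when the final constraint of their subproblem is regular, we show that this subproblem is already exact (Theorem 2.10).

The proof replaces the field of extremals by a penalization. We show that the cost becomes coercive once finitely many linear functionals of the initial point and of the control are penalized. Centering the penalty at a given competitor and minimizing, we obtain a competitor which is no more expensive and whose distance from the reference is polynomially comparable. It satisfies the maximum principle with piecewise affine functions of time added to the Hamiltonians. These terms do not change the second derivative of the switching function, so the bracket condition bounds its number of arcs. The argument gives no explicit value for this bound or for the exponents.

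Second order conditions for bang-bang extremals can be found in [Sar97, MO98, ASZ02]. They have been extended to double switchings [PSp11], to concatenations with singular arcs [ABDL12, PSt20], and recently to piecewise regular extremals [AM26]. The second order sufficient conditions in these works require positivity of a second variation or the absence of conjugate points. We do not know of an earlier exact reduction covering the degenerate case in arbitrary dimension; for analytic systems in the plane, see [Sus87]. The analogous question of finite determinacy for local controllability was raised in [Agr99].

Several of our tools are borrowed. The Noetherian count of zeros is due to Sussmann [Sus79], the role of the signs of the brackets of length three is described in [Kup87], and the use of the second variation to exclude many switchings goes back to [AG90, AS03]. We also use the Goh transformation [Goh66] and extend the penalty on the initial point of [ASZ02].

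## 2. Statement of the results

Let $X_1,\dots,X_m$ be vector fields on a manifold $M$, and let $\Delta=co\,\{e_1,\dots,e_m\}\subset\mathbb R^m$. We consider the problem

$$\text{(P)}\qquad \text{Minimize}\quad J:=c_0(\xi(0))+c_T(\xi(T))$$

subject to

$$\dot\xi(t)=\sum_{j=1}^m u_j(t)X_j(\xi(t)),\quad u(t)\in\Delta,\qquad \xi(0)\in N_0,\quad \xi(T)\in N_T, \tag{2.1}$$

with $T$ fixed. Unless otherwise stated, $M$, the fields, the submanifolds $N_0,N_T$, and the functions $c_0,c_T$ are real analytic. Lengths refer to a fixed analytic Riemannian metric.

We are given a solution $\hat\xi$ of (2.1), with a measurable control $\hat u$ and end points $x_0,x_T$. Adding a constant, we assume that its cost is zero. By a chart we identify a neighborhood of $x_0$ in $N_0$ with a closed ball $D$ centered at $0$, and we set

$$\mathcal Z:=D\times L^\infty([0,T],\Delta),\qquad \hat z:=(0,\hat u).$$

A pair $z=(x,u)\in\mathcal Z$ is *admissible* if its trajectory ends in $N_T$. On the convex set $\mathcal Z$ we use the two distances

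$$\|z-z'\|_1:=|x-x'|+\|u-u'\|_{L^1},\qquad d(z,z'):=|x-x'|+\max_t\Big|\int_0^t(u-u')\Big|,$$

and we write $d(z):=d(z,\hat z)$. The distance $d$ induces the weak-$*$ topology on the controls, so $(\mathcal Z,d)$ is compact. We fix a small $\delta_0>0$ such that the pairs with $d(z)\le\delta_0$ have trajectories defined on $[0,T]$. Their $C^0$ distance from $\hat\xi$ is at most $C\,d(z)$. *Strong* local optimality refers to the $C^0$ distance.

Let $\pi:T^*M\to M$ be the projection and set $H_j(\ell):=\langle\ell,X_j(\pi\ell)\rangle$. A *multiplier* is a nonzero pair $(p_0,\lambda)$, where $p_0\in\{0,1\}$ and $\lambda$ is a lift of $\hat\xi$ such that

$$\dot\lambda=\sum_j\hat u_j\vec H_j(\lambda),\qquad \sum_j\hat u_jH_j(\lambda)=\max_jH_j(\lambda)\quad\text{a.e.}, \tag{2.2}$$

with $\lambda(0)=p_0\,dc_0$ on $T_{x_0}N_0$ and $\lambda(T)=-p_0\,dc_T$ on $T_{x_T}N_T$.

ASSUMPTION 2.1 (normality). *There is no multiplier with $p_0=0$.*

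ASSUMPTION 2.2 (simple ties). *For every multiplier and every $t\in[0,T]$, at most two indices attain $\max_jH_j(\lambda(t))$.*

ASSUMPTION 2.3 (brackets of length three). *Whenever two indices $i\ne j$ attain this maximum, $\lambda(t)$ does not annihilate all of*

$$[X_i,X_j],\qquad [X_i,[X_i,X_j]],\qquad [X_j,[X_i,X_j]].$$

When the pair $i,j$ is understood, we write

$$F:=H_i,\quad G:=H_j,\quad B:=\{F,G\},\quad P:=\{F,B\},\quad Q:=\{G,B\},$$

where $\{F,\cdot\}$ is differentiation along $\vec F$. Assumption 2.3 says that $(B,P,Q)\neq0$ at a tie. Exchanging $i$ and $j$ turns $(B,P,Q)$ into $(-B,-Q,-P)$.

The strict bang-bang Legendre condition of [ASZ02] is the case $B\ne0$. Our assumption also allows degenerate switchings, ties without switching, singular arcs, and singular controls which reach the boundary of the edge.

For example, let $m=2$ and suppose that $X_2-X_1$ and the three brackets span the tangent space everywhere. If the final point is free and $dc_T$ does not vanish, then every trajectory satisfies all three assumptions.

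### 2.1. A finite-dimensional subproblem

On the open set $\{Q>P\}\subset T^*M$ consider the analytic vector field

$$\vec S:=\frac{Q}{Q-P}\,\vec F-\frac{P}{Q-P}\,\vec G .$$

A *bang arc* is a piece of trajectory whose control is a vertex of $\Delta$. A *singular arc* is the projection of an integral curve of $\vec S$ along which $P\le0\le Q$. Its control is given by the two coefficients of $\vec S$. We do not require the integral curve to be a multiplier.

Let $\mathcal Z_\nu$ be the set of pairs with $d(z)\le\delta_0$ which consist of at most $\nu$ bang and singular arcs, each singular arc having a lift as above with $|\ell|\le\nu$ and $Q-P\ge1/\nu$. Such a pair is described by its initial point, the types and durations of its arcs, and one covector for each singular arc. Thus the problem

$$(\text{sub-P}_\nu)\qquad \text{Minimize } J \text{ over the admissible pairs in }\mathcal Z_\nu$$

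is finite-dimensional. Local optimality for it refers to $d$.

DEFINITION 2.4. *We call $\hat z$ a* bang-singular extremal *if it has a multiplier and $[0,T]$ is divided into finitely many closed intervals, on each of which one of the following holds:*

1. *$\hat u$ is a vertex of $\Delta$;*
2. *$\hat u$ lies a.e. in the relative interior of one edge, and every multiplier satisfies the strict Kelley condition $Q>P$ on the whole interval.*

On an interval of the second kind a multiplier satisfies $F=G$, hence $B=0$ and $\hat u_iP+\hat u_jQ=0$. It is therefore an integral curve of $\vec S$, and $\hat z\in\mathcal Z_\nu$ for large $\nu$.

THEOREM 2.5. *Let the data be analytic and let Assumptions 2.1–2.3 hold.*

1. *If $\hat\xi$ is a strong local minimizer, then $\hat z$ is a bang-singular extremal.*
2. *If $\hat z$ is a bang-singular extremal, then for every sufficiently large $\nu$ the trajectory $\hat\xi$ is a strong local minimizer of* (P) *if and only if $\hat z$ is a local minimizer of* $(\text{sub-P}_\nu)$. *The same equivalence holds for strict minimizers.*

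Singular arcs cannot be omitted from the subproblem, even when $\hat u$ is bang-bang; see section 5.1.

### 2.2. Finite determinacy

The main result of the paper is the following alternative.

THEOREM 2.6. *Let the data be analytic and let Assumptions 2.1–2.3 hold. Then exactly one of the following statements is true.*

(i) *There are $c>0$ and an integer $k\ge1$ such that $J(z)\ge c\,d(z)^k$ for every admissible $z$ whose trajectory lies in a $C^0$ neighborhood of $\hat\xi$.*

(ii) *$\hat\xi$ is a strong local minimizer, and some $\mathcal Z_\nu$ contains a continuous curve $z_s$ of admissible pairs of cost zero, with $z_0=\hat z$, whose trajectories differ from $\hat\xi$ for $s>0$.*

(iii) *There are $c>0$ and an integer $k\ge1$ such that, for every small $r>0$, some admissible $z$ satisfies $d(z)\le r$ and $J(z)\le-c\,r^k$.*

Thus (i) is necessary and sufficient for strict strong local optimality, and (iii) is necessary and sufficient for nonoptimality.

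COROLLARY 2.7. *In Theorem 2.6, suppose that* (i) *or* (iii) *holds with exponent $k$. Replace the fields by $C^\infty$ fields with the same $k$-jets at the points of $\hat\xi$, and the costs by $C^\infty$ functions with the same $k$-jets at $x_0$ and $x_T$. Then the same statement holds for the new problem.*

There is a corresponding result for controllability. Let $\mathcal R(r)$ be the set of final points of the trajectories which start at $x_0$ and stay within $C^0$ distance $r$ of $\hat\xi$.

COROLLARY 2.8. *Let the fields be analytic. Suppose that, up to a positive factor, exactly one nonzero lift of $\hat\xi$ satisfies* (2.2), *and that it has the properties in Assumptions 2.2 and 2.3. If $x_T\in\operatorname{int}\mathcal R(r)$ for every $r>0$, then there are $c,k>0$ such that $\mathcal R(r)$ contains the ball of radius $c\,r^k$ about $x_T$ for small $r$. This conclusion persists for every $C^\infty$ system with the same $k$-jet along $\hat\xi$.*

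The length three in Assumption 2.3 is optimal.

THEOREM 2.9. *There are a polynomial problem in $\mathbb R^5$, with $m=2$ and free final point, and a bang-bang extremal with one switching, with the following properties.*

1. *The switching time is the only tie, and there the multiplier does not annihilate a bracket of length four.*
2. *The extremal is a local minimizer of every* $(\text{sub-P}_\nu)$ *containing it, but it is not a strong local minimizer. None of* (i), (ii), (iii) *holds.*
3. *Adding to $c_T$ a suitable monomial, vanishing at $x_T$ to any prescribed order, makes it a strict strong local minimizer.*

### 2.3. Regular switchings

Under the hypotheses of [ASZ02] we can be more precise, and analyticity is not needed. Let $\hat u$ be bang-bang with switching times $0<t_1<\dots<t_r<T$. Denote by $z(x,\varepsilon)$ the pair with initial point $x$ and switching times $t_k+\varepsilon_k$.

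THEOREM 2.10. *Let the data be $C^\infty$. Suppose that there is a multiplier with $p_0=1$ for which the maximizing index is unique when $t\neq t_1,\dots,t_r$. Suppose that at each $t_k$ the only maximizing indices are the incoming one $i$ and the outgoing one $j$, and that $B>0$ there. Assume that the map sending $(x,\varepsilon)$ to the final point of $z(x,\varepsilon)$ is transversal to $N_T$ at $(0,0)$.*

*Then there is $c>0$ such that, for every admissible $z$ with trajectory $C^0$ close to $\hat\xi$, some admissible $z'=z(x',\varepsilon')$ satisfies*

$$J(z)\ge J(z')+c\,\|z-z'\|_1^2,$$

*and $(x',\varepsilon')\to0$ as the trajectory of $z$ tends to $\hat\xi$. Hence $\hat\xi$ is a (strict) strong local minimizer if and only if $(0,0)$ is a (strict) local minimizer of the switching time problem.*

## 3. The number of arcs

In this section we bound the number of arcs of the minimizers of certain penalized problems. The positive constants $c,C$ may change from line to line, and "near" refers to $d$.

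### 3.1. Necessary conditions

This subsection uses only smoothness of the data. We first compare the two topologies.

LEMMA 3.1. *Suppose that some multiplier has the properties in Assumptions 2.2 and 2.3. Then $\hat u$ is the only control generating $\hat\xi$, and $d(z)\to0$ whenever the trajectory of $z$ tends uniformly to $\hat\xi$.*

*Proof.* If $u$ generates $\hat\xi$, then $\sum_j u_jH_j(\lambda)=\max_jH_j(\lambda)$ a.e., so $u$ uses only maximizing indices. Suppose $u\ne\hat u$. Then on a set $A$ of positive measure two fixed indices $i,j$ are maximizing and $\dot{\hat\xi}=X_i(\hat\xi)=X_j(\hat\xi)$.

If a smooth field $Z$ vanishes at $\hat\xi(t)$ for a.e. $t\in A$, differentiation at density points shows that $[X_i,Z]$ and $[X_j,Z]$ do too. Starting from $Z=X_j-X_i$, we contradict Assumption 2.3.

For the last statement, note that every weak-$*$ limit of the controls generates $\hat\xi$. □

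Let $\phi=0$, with $\phi$ valued in $\mathbb R^q$, be regular local equations of $N_T$. For $\eta\in\mathbb R^q$ set

$$\Phi(z):=\phi(\xi(T)),\qquad \Lambda_\eta:=J+\eta\cdot\Phi .$$

Let $\lambda_{z,\eta}$ solve $\dot\lambda=\sum_j u_j\vec H_j(\lambda)$ with $\lambda(T)=-d(c_T+\eta\cdot\phi)(\xi(T))$. The maps $J$ and $\Phi$ extend smoothly to controls which are not confined to $\Delta$, and

$$\Lambda_\eta'(z)(\delta x,v)=\langle dc_0(x)-\lambda_{z,\eta}(0),\delta x\rangle-\int_0^T\sum_jv_jH_j(\lambda_{z,\eta})\,dt. \tag{3.1}$$

Integrating by parts the terms which contain $u-u'$ and applying the Gronwall inequality, we see that $\lambda_{z,\eta}$ is Lipschitz, in the uniform distance, with respect to $d$ and to bounded $\eta$. Hence, for $z,z'$ near $\hat z$ and $y,y'\in\mathcal Z$, the map $\Gamma:=(J,\Phi)$ satisfies

$$|(\Gamma'(z)-\Gamma'(z'))h|\le C\,d(z,z')\|h\|_1,\qquad |\Gamma'(z)(y-y')|\le C\,d(y,y'). \tag{3.2}$$

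The next two lemmas are versions of standard facts on normal problems; compare [Rob76].

LEMMA 3.2. *Let Assumption 2.1 hold. There is $r_0>0$ such that, for $z$ near $\hat z$, the set $\Phi'(z)(\mathcal Z-z)$ contains the closed ball of radius $r_0$. Moreover, there is an admissible $z'$ with $\|z'-z\|_1\le C|\Phi(z)|$.*

*Proof.* By (3.1), a hyperplane supporting the convex set $\Phi'(\hat z)(\mathcal Z-\hat z)$ at $0$ would give a multiplier with $p_0=0$. So $0$ is interior to the convex hull of finitely many points $\Phi'(\hat z)(y_l-\hat z)$. By (3.2) the points $\Phi'(z)(y_l-z)$ are close to these, which proves the first statement.

If $\Phi(z)\ne0$, choose $y\in\mathcal Z$ with $\Phi'(z)(y-z)=-r_0\Phi(z)/|\Phi(z)|$, and put $z^+:=z+r_0^{-1}|\Phi(z)|(y-z)$. Then $z^+\in\mathcal Z$, $\|z^+-z\|_1\le C|\Phi(z)|$, and $|\Phi(z^+)|\le C|\Phi(z)|^2$. The iterates converge to the required $z'$. □

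Fix a partition $0=\tau_0<\dots<\tau_p=T$. With $U(t):=\int_0^t(u-\hat u)$, define the affine map

$$\zeta(z):=\Big(x,\ \Big(U(\tau_k),\ \int_{\tau_{k-1}}^{\tau_k}U\,dt\Big)_{k=1,\dots,p}\Big).$$

It is Lipschitz for $d$ and vanishes at $\hat z$. We consider the penalized costs

$$f:=J+K|\zeta-\zeta^*|^2,\qquad K\ge0. \tag{3.3}$$

An admissible $z$ has *quadratic descent* for $f$ if there is $c>0$ such that, for every small $\varepsilon>0$, some admissible $z'$ satisfies $d(z',z)\le\varepsilon$ and $f(z')\le f(z)-c\varepsilon^2$. A local minimizer has no quadratic descent.

Let $\mathcal M(z,f)$ be the set of $\eta$ such that $(f+\eta\cdot\Phi)'(z)\ge0$ on $\mathcal Z-z$. By (3.1), the convex set $\mathcal M:=\mathcal M(\hat z,J)$ parametrizes the multipliers with $p_0=1$. In general, if $\eta\in\mathcal M(z,f)$, then for a.e. $t$ the control $u(t)$ uses only the indices which maximize

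$$H_j(\lambda_{z,\eta}(t))+\mu_j(t). \tag{3.4}$$

Here each $\mu_j$ is affine on every $(\tau_{k-1},\tau_k)$, with coefficients bounded by $CK|\zeta(z)-\zeta^*|$.

LEMMA 3.3. *Let Assumption 2.1 hold, and let $z$ be admissible, near $\hat z$, and without quadratic descent for $f$. Suppose that $z^\varepsilon\in\mathcal Z$, $d(z^\varepsilon,z)=O(\varepsilon)$, and*

$$(f,\Phi)(z^\varepsilon)=(f(z),0)+\varepsilon^2(a_0,a)+o(\varepsilon^2).$$

*Then $a_0+\eta\cdot a\ge0$ for some $\eta\in\mathcal M(z,f)$. In particular, $\mathcal M(z,f)\neq\emptyset$.*

*Proof.* Suppose that $(a_0,a)+\theta\,(f,\Phi)'(z)(y-z)$ belongs to $(-\infty,0)\times\{0\}$ for some $\theta\ge0$ and $y\in\mathcal Z$. By (3.2), at the point $z^\varepsilon+\theta\varepsilon^2(y-z^\varepsilon)$ we have $f\le f(z)-c\varepsilon^2$ and $\Phi=o(\varepsilon^2)$. Lemma 3.2 then gives quadratic descent.

Hence the convex set of all these vectors is disjoint from $(-\infty,0)\times\{0\}$. Separation gives $(\eta_0,\eta)\ne0$ such that $\eta_0\ge0$, $\eta_0a_0+\eta\cdot a\ge0$, and $(\eta_0f+\eta\cdot\Phi)'(z)\ge0$ on $\mathcal Z-z$. By Lemma 3.2, $\eta_0>0$. The last statement is the case $z^\varepsilon=z$. □

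### 3.2. The two signs of the brackets

If $P<0$ or, symmetrically, $Q>0$, the maximality condition alone bounds the number of arcs.

LEMMA 3.4. *Let $P(\bar\ell)<0$. There are a neighborhood $O$ of $\bar\ell$, a number $\delta>0$, and an integer $\nu$ with the following property. Let $I$ be an interval of length at most $\delta$, and let $\lambda:I\to O$ solve*

$$\dot\lambda=(1-v)\vec F+v\vec G,\qquad 0\le v\le1.$$

*Let $\mu$ be affine and put $\psi:=(G-F)(\lambda)+\mu$. Suppose that $v=0$ a.e. on $\{\psi<0\}$ and $v=1$ a.e. on $\{\psi>0\}$. Then $\pi\lambda$ consists of at most $\nu$ bang and singular arcs. On each singular arc $\lambda$ is an integral curve of $\vec S$, $Q-P\ge1/\nu$, and $0<v<1$ in the interior.*

*Proof.* Take $O$ relatively compact, with $P\le-c$ on it. The function $\psi$ has a Lipschitz derivative, and

$$\dot\psi=B+\dot\mu,\qquad \ddot\psi=(1-v)P+vQ\quad\text{a.e.}$$

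Thus $\psi$ is concave on each component of $\{\psi<0\}$, and cannot vanish at both ends of such a component. So $I^+:=\{\psi\ge0\}$ is an interval, and its complement carries at most two bang arcs.

Almost everywhere on $\{\psi=0\}$ we have $\ddot\psi=0$, which gives $Q\ge0$ and $1-v=Q/(Q-P)$. Therefore

$$1-v=\chi\,Q(\lambda)\quad\text{a.e. on }I^+, \tag{3.5}$$

where $\chi$ is measurable and $0\le\chi\le1/c$.

Set $Q_0:=Q$ and $Q_{k+1}:=\{G,Q_k\}$. The ring of analytic germs at $\bar\ell$ is Noetherian. After shrinking $O$, we therefore have $Q_N=\sum_{k<N}a_kQ_k$ for some $N\ge1$ and bounded functions $a_k$. By (3.5), the functions $\varphi_k:=Q_k(\lambda)$ satisfy

$$\dot\varphi_k=\varphi_{k+1}+\chi\,\{F-G,Q_k\}\,\varphi_0\quad\text{on }I^+.$$

Hence $\varphi:=(\varphi_0,\dots,\varphi_{N-1})$ solves a system $\dot\varphi=A(t)\varphi$. The matrix $A$ is uniformly bounded, has ones on the superdiagonal, and has zeros above it.

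We claim that, for small $\delta$, either $\varphi_0\equiv0$ on $I^+$ or it has fewer than $N$ zeros. This is the lemma of [Sus79], and we include a proof. The fundamental matrix, normalized at a point of $I^+$, is close to the identity. So it factors as $LV$, where $L$ is lower triangular with positive diagonal and $V$ is upper triangular with unit diagonal. In the identity

$$\dot VV^{-1}=L^{-1}AL-L^{-1}\dot L$$

the left side is strictly upper triangular. The right side vanishes above the superdiagonal, and its superdiagonal entries are $b_k:=L_{k+1,k+1}/L_{kk}>0$. Thus $\gamma:=L^{-1}\varphi$ satisfies

$$\gamma_0=\varphi_0/L_{00},\qquad \dot\gamma_k=b_k\gamma_{k+1}\quad(k<N-1),\qquad \dot\gamma_{N-1}=0.$$

If $\gamma_0$ has $N$ zeros, then by Rolle's argument every $\gamma_k$ has a zero. So $\gamma_{N-1},\dots,\gamma_0$ vanish identically in turn, and the claim follows.

If $\varphi_0\equiv0$, then $v=1$ on $I^+$ by (3.5). Otherwise its zeros divide $I^+$ into at most $N$ intervals. On one where $Q<0$, (3.5) gives $v=1$. On one where $Q>0$, the function $\psi$ is convex on each component of $\{\psi>0\}$, so $\{\psi=0\}$ is connected. This gives at most two bang arcs and one singular arc, on which $Q-P\ge c$. Altogether there are at most $3N+2$ arcs. □

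For the opposite signs we use a second order variation.

LEMMA 3.5. *Let $z$ be near $\hat z$, and let $W\subset[\tau_{k-1},\tau_k]$ be a closed interval on which $u$ uses only the indices $i,j$. Suppose that $u|_W$ is not bang-bang with at most $4q+14$ arcs. Then there are $z^\varepsilon\in\mathcal Z$, with $d(z^\varepsilon,z)=O(\varepsilon)$ and $\zeta(z^\varepsilon)=\zeta(z)$, such that $\varepsilon\mapsto(J,\Phi)(z^\varepsilon)$ is smooth with zero derivative at $0$, and*

$$\frac{d^2}{d\varepsilon^2}\Lambda_\eta(z^\varepsilon)\Big|_{\varepsilon=0}\le\max_WQ(\lambda_{z,\eta})-\min_WP(\lambda_{z,\eta})+C|W|. \tag{3.6}$$

*The constant $C$ is independent of $z$, of $W$, and of $\eta$ in a bounded set.*

*Proof.* Call an increasing sequence of nonoverlapping subintervals of $W$ *alternating* if $u_j$ has positive integral on the odd ones and $u_i$ has positive integral on the even ones. Put $N:=q+3$.

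There is an alternating sequence of length $4N+2$. Otherwise, in a subdivision of $W$ into equal cells, fewer than $4N+2$ cells would carry both indices. Choosing in each cell an index used there would give a bang-bang control with at most $4N+2=4q+14$ arcs. These controls converge to $u$ in $L^1$ as the mesh tends to zero, contrary to the hypothesis.

Let $s_i,s_j$ be primitives of $u_i,u_j$, and let $W'$ be the convex hull of the first $2N+1$ intervals. The images under $s_j$ of the $N$ even intervals among them are disjoint and interior to $s_j(W')$. Choose smooth functions equal to one on these images, with disjoint supports in the interior of $s_j(W')$. Composing their linear combinations with $s_j$, we get an $N$-dimensional space of functions $w_j$ supported in $W'$. On this space $\int w_j^2u_i$ is positive definite. Since $N>q+2$, we can choose $w_j$ such that

$$\Gamma'(z)(0,\dot w_je_j)=0,\qquad \int w_ju_i\,dt=0,\qquad \int w_j^2u_i\,dt=1 .$$

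Using the last $2N+1$ intervals, construct $w_i$ in the same way with $i$ and $j$ exchanged. The supports of $w_i$ and $w_j$ do not overlap.

Since $\dot w_i$ and $\dot w_j$ are bounded multiples of $u_i$ and $u_j$, the control $u+\varepsilon(\dot w_ie_i+\dot w_je_j)$ has nonnegative components for small $\varepsilon$. The time change $t'=t+\varepsilon(w_i+w_j)$ maps $W$ onto itself and turns it into a $\Delta$-valued control with the same final point. This defines $z^\varepsilon$, and $d(z^\varepsilon,z)=O(\varepsilon)$.

The primitive of the control is unchanged outside $W$. The integral over $W$ of its $j$th component is

$$\int_W(s_j+\varepsilon w_j)\,d(s_i+s_j+\varepsilon w_i+\varepsilon w_j)=\int_Ws_j\,dt+\varepsilon\int_W\omega\,dt,\qquad \omega:=w_ju_i-w_iu_j .$$

Since $\int\omega=0$, it is unchanged. The same holds for the $i$th component, so $\zeta(z^\varepsilon)=\zeta(z)$.

Let $\lambda^\varepsilon$ be the adjoint covector before the time change. Integration by parts in (3.1) gives

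$$\frac d{d\varepsilon}\Lambda_\eta(z^\varepsilon)=-\int_W(\dot w_iF+\dot w_jG)(\lambda^\varepsilon)\,dt=\int_W\omega\,B(\lambda^\varepsilon)\,dt .$$

Write $\partial_\varepsilon\lambda^\varepsilon|_{\varepsilon=0}=w_i\vec F+w_j\vec G+\varrho$. Then $\varrho$ solves the linearized Hamiltonian system with forcing term $-\omega[\vec F,\vec G]$. Moreover, $\pi_*\varrho(0)=0$, and $\varrho(T)$ is a linear function of $\pi_*\varrho(T)$. Estimating $\pi_*\varrho$ forward and then $\varrho$ backward, we get $|\varrho|\le C\|\omega\|_{L^1}$. The second derivative at $\varepsilon=0$ is therefore

$$\int_Ww_j^2u_i\,Q\,dt-\int_Ww_i^2u_j\,P\,dt+O(\|\omega\|_{L^1}^2).$$

Since $\|\omega\|_{L^1}\le2|W|^{1/2}$, (3.6) follows. □

### 3.3. The uniform bound

From here through section 4.3, the data are analytic and Assumptions 2.1–2.3 hold.

LEMMA 3.6. *Fix the partition and $K$. Let $z_n\to\hat z$ be admissible, let $\zeta_n^*\to0$, and suppose that $z_n$ has no quadratic descent for $f_n:=J+K|\zeta-\zeta_n^*|^2$. Then a subsequence of $(z_n)$ lies in a single $\mathcal Z_\nu$.*

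*Proof.* The sets $\mathcal M_n:=\mathcal M(z_n,f_n)$ are closed, nonempty by Lemma 3.3, and uniformly bounded by Lemma 3.2. Pass to a subsequence along which they converge in the Hausdorff distance to a compact set $\mathcal M_\infty$. The coefficients of the functions $\mu_j$ in (3.4) tend to zero, and $\mathcal M_\infty\subset\mathcal M$ by (3.2).

By compactness of $[0,T]$, it suffices to bound the arcs of $z_n$, for large $n$, in a fixed neighborhood of each time $t_*$. We treat its two sides separately, so that the $\mu_j$ are affine.

Let $A$ be the set of indices which are maximizing at $t_*$ for every multiplier in $\mathcal M_\infty$. Each such multiplier is a limit of elements of $\mathcal M_n$. So, by (3.4), $u_n$ uses only indices in $A$ near $t_*$. If $A$ has one element, there is one arc. Otherwise $A=\{i,j\}$ by Assumption 2.2. Evaluating $B,P,Q$ at $\lambda_{\hat z,\eta}(t_*)$, we have three cases.

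- If $B\ne0$ for some $\eta\in\mathcal M_\infty$, take $\eta_n\in\mathcal M_n$ tending to $\eta$. The difference of the two functions (3.4) is strictly monotone, so there are at most two arcs on each side of $t_*$.

- If $P<0$ or $Q>0$ for some $\eta\in\mathcal M_\infty$, apply Lemma 3.4 to $\lambda_{z_n,\eta_n}$, exchanging $i$ and $j$ if necessary.

- Otherwise $B=0$ and $P\ge0\ge Q$ for all $\eta\in\mathcal M_\infty$. By Assumption 2.3 and compactness, $Q-P\le-c$ on $\mathcal M_\infty$. On a short interval $W$ adjacent to $t_*$, the right side of (3.6) is then negative for all large $n$ and all $\eta\in\mathcal M_n$. The penalty is constant along the variation of Lemma 3.5, so that variation would contradict Lemma 3.3. Hence $u_n|_W$ is bang-bang with at most $4q+14$ arcs. □

COROLLARY 3.7. *If $\hat z$ has no quadratic descent for $J$, then it is a bang-singular extremal.*

*Proof.* Apply the preceding proof with $z_n=\hat z$ and $K=0$. On each closed singular arc so obtained, $\hat u$ is continuous, it is interior to an edge at interior times, and $Q>P$ for one multiplier. Every multiplier satisfies $B=0$ and $\hat u_iP+\hat u_jQ=0$ on this arc, so $Q\ne P$ by Assumption 2.3. Since $\mathcal M$ is convex, the sign of $Q-P$ is the same for all multipliers. □

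## 4. Proof of the theorems

### 4.1. Coercivity up to finitely many directions

LEMMA 4.1. *Let $\hat z$ be a bang-singular extremal. There are a partition and constants $c,C_0>0$ such that every admissible $z$ near $\hat z$ satisfies*

$$J(z)+C_0|\zeta(z)|^2\ge c\,d(z)^3. \tag{4.1}$$

*Proof.* Fix $\eta\in\mathcal M$, and write $\Lambda:=\Lambda_\eta$ and $\hat\lambda:=\lambda_{\hat z,\eta}$. We prove (4.1) with $\Lambda$ in place of $J$, for all $z$ near $\hat z$. The partition will contain the ends of the arcs of $\hat z$.

*Step 1.* On a closed singular arc, Assumption 2.2 gives $H_l(\hat\lambda)\le F(\hat\lambda)-c$ for $l\ne i,j$. Let $\rho$ be the total integral of these components $u_l$ over the singular arcs, so that $\rho\le C\,d(z)$. Transfer them to the index $i$, and call the new pair $\tilde z$. Integrating (3.1) along the segment from $\tilde z$ to $z$, we obtain

$$\Lambda(z)\ge\Lambda(\tilde z)+c\rho,\qquad \|z-\tilde z\|_1\le C\rho .$$

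Since $\rho$ is small, the estimate for $\tilde z$ implies the estimate for $z$, with other constants. We may thus assume that on each singular arc $[a,b]$

$$u-\hat u=\dot w\,(e_j-e_i),\qquad w(a)=0 .$$

Put $w:=0$ on the bang arcs and define

$$E_0:=|x|+\sum_{\text{bang}}\|u-\hat u\|_{L^1}+\sum_{\text{sing}}|w(b)|,\qquad E:=E_0+\sum_{\text{sing}}\max_{t}\Big|\int_a^tw\Big|+\|w\|_{L^2}^2 .$$

On a bang arc each component of $u-\hat u$ has constant sign. Hence $E_0\le C|\zeta(z)|$.

*Step 2.* For $\theta\in[0,1]$ let $z^\theta:=\hat z+\theta(z-\hat z)$ and $\lambda^\theta:=\lambda_{z^\theta,\eta}$. Set $\tilde\lambda:=\lambda^\theta$ on the bang arcs and

$$\tilde\lambda:=\exp\big(-\theta w(\vec G-\vec F)\big)(\lambda^\theta)$$

on the singular arcs. On the latter, in coordinates,

$$\dot{\tilde\lambda}=(\hat u_i\vec F+\hat u_j\vec G)(\tilde\lambda)-\theta w\,[\vec F,\vec G](\tilde\lambda)+O(w^2).$$

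Since $\tilde\lambda$ is uniformly Lipschitz on each arc, integration by parts bounds the integral of the second term, over any subinterval, by $CE$. The jumps of $\tilde\lambda$ at the ends of the arcs are $O(E_0)$, and so is the integrated perturbation on the bang arcs. The same statements hold for $\pi\tilde\lambda$. Applying the Gronwall inequality forward to $\pi\tilde\lambda$, and then backward to $\tilde\lambda$, we obtain

$$\sup_t\operatorname{dist}(\tilde\lambda(t),\hat\lambda(t))\le CE .$$

On the singular arcs $(G-F)(\hat\lambda)=B(\hat\lambda)=0$. Therefore

$$(G-F)(\lambda^\theta(b))=O(E),\qquad B(\lambda^\theta)=\theta w\,(Q-P)(\hat\lambda)+O(E+w^2). \tag{4.2}$$

*Step 3.* Since $\eta\in\mathcal M$,

$$\frac d{d\theta}\Lambda(z^\theta)\ge\big(\Lambda'(z^\theta)-\Lambda'(\hat z)\big)(z-\hat z).$$

By (3.1), the initial point and the bang arcs contribute $O(E^2)$ to the right side. A singular arc contributes

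$$-\int_a^b\dot w\,(G-F)(\lambda^\theta)\,dt=-w(b)(G-F)(\lambda^\theta(b))+\int_a^bw\,B(\lambda^\theta)\,dt .$$

Use (4.2) and the strict Kelley condition, and integrate in $\theta$. Since $\|w\|_\infty\le2d(z)$ is small, we get

$$\Lambda(z)\ge c\|w\|_{L^2}^2-CE^2, \tag{4.3}$$

with constants independent of the partition.

If the partition has mesh $h$, the integral of $w$ over each of its intervals is $O(|\zeta(z)|)$. Over part of such an interval it is at most $\sqrt h\,\|w\|_{L^2}$ in absolute value. Hence

$$E\le C'|\zeta(z)|+C\sqrt h\,\|w\|_{L^2}+\|w\|_{L^2}^2,$$

where only $C'$ depends on the partition. Fixing $h$ small, we deduce from (4.3) that

$$\Lambda(z)\ge c\|w\|_{L^2}^2-C|\zeta(z)|^2 .$$

Finally, $d(z)\le C(E_0+\|w\|_\infty)$. Also $\|w\|_\infty^3\le3\|w\|_{L^2}^2$, because $|\dot w|\le1$ and $w(a)=0$ on each singular arc. This proves (4.1). □

### 4.2. Replacing a competitor

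Fix the partition of Lemma 4.1. For admissible $z$ near $\hat z$, (4.1) shows that

$$J(z)>|\zeta(z)|^2\quad\Longrightarrow\quad J(z)\ge c\,d(z)^3. \tag{4.4}$$

All the other competitors can be moved into one finite-dimensional family.

THEOREM 4.2. *Let $\hat z$ be a bang-singular extremal. There are $\nu$ and $C$ such that, for every admissible $z$ near $\hat z$ with $J(z)\le|\zeta(z)|^2$, some admissible $z'\in\mathcal Z_\nu$ satisfies*

$$J(z')\le J(z),\qquad d(z')^3\le C\,d(z)^2,\qquad d(z)^3\le C\,d(z')^2 . \tag{4.5}$$

*Proof.* Let $\mathcal A$ be the compact set of admissible pairs with $d\le\delta$, where $\delta$ is so small that (4.1) holds on $\mathcal A$. Let $z'$ minimize (3.3) on $\mathcal A$, with $\zeta^*:=\zeta(z)$ and $K:=4+10C_0$. Write $\zeta':=\zeta(z')$. Comparison with $z$ gives $J(z')\le J(z)$ and

$$K|\zeta'-\zeta^*|^2\le J(z)-J(z')\le|\zeta^*|^2+C_0|\zeta'|^2\le(1+2C_0)|\zeta^*|^2+2C_0|\zeta'-\zeta^*|^2 .$$

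Thus $|\zeta'-\zeta^*|\le|\zeta^*|/2$. By (4.1), both $d(z)^3$ and $d(z')^3$ are at most $C|\zeta^*|^2$. On the other hand, $|\zeta^*|\le C\,d(z)$ and $|\zeta^*|\le2|\zeta'|\le C\,d(z')$. This proves (4.5).

In particular $d(z')<\delta$ for $z$ near $\hat z$, so $z'$ is a local minimizer of the penalized cost. If no $\nu$ worked on a neighborhood of $\hat z$, there would be $z_n\to\hat z$ with $z_n'\notin\mathcal Z_n$. Since the sets $\mathcal Z_\nu$ increase with $\nu$, this contradicts Lemma 3.6. □

### 4.3. The proof

*Proof of Theorem 2.5.* Statement 1 follows from Corollary 3.7. In statement 2, Lemma 3.1 allows us to use $d$ in place of the $C^0$ distance, and optimality clearly passes to the subproblem.

Conversely, let $z_n\to\hat z$ be admissible, with $z_n\ne\hat z$ and $J(z_n)<0$ (respectively, $J(z_n)\le0$). Theorem 4.2 gives a sequence with the same properties in $\mathcal Z_\nu$, for every sufficiently large $\nu$. □

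We use the following facts on subanalytic sets [BM88, DM96].

- Sets defined from analytic functions on compact semianalytic sets, by Boolean operations and bounded quantifiers, are subanalytic.
- A point in the closure of a subanalytic set is the origin of a continuous curve which otherwise lies in the set.
- A bounded subanalytic function on $(0,r_1)$ either vanishes near $0$ or equals $a\,r^\kappa(1+o(1))$, with $a\ne0$ and $\kappa\ge0$ rational.

*Proof of Theorem 2.6.* The three statements exclude each other. If $\hat z$ has quadratic descent for $J$, then (iii) holds with $k=2$. Otherwise $\hat z$ is a bang-singular extremal. Take $\nu$ as in Theorem 4.2, large enough that $\hat z\in\mathcal Z_\nu$.

Consider an analytic vector field and a compact semianalytic subset of its domain. The pairs $(\ell,\sigma)$, $0\le\sigma\le T$, such that the integral curve from $\ell$ stays in this subset up to time $\sigma$, form a compact subanalytic set. The flow is analytic in a neighborhood of this set. Apply this to each of the finitely many lists of types of arcs, noting that the primitive of the control along an arc is also analytic in the parameters and in time. Since $\hat z\in\mathcal Z_\nu$, it follows that the admissible pairs of $\mathcal Z_\nu$ are parametrized by a compact subanalytic set $\Sigma$, on which $J$ and $d$ are continuous and subanalytic.

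If $0$ is isolated in $d(\Sigma)$, then (4.5) forces $z=\hat z$ in Theorem 4.2. So (4.4) gives (i). Otherwise the function

$$m(r):=\min\{J(\sigma):\sigma\in\Sigma,\ d(\sigma)=r\}$$

is defined and subanalytic for small $r>0$, and $|m(r)|\le Cr$.

Suppose that $m(r)=a\,r^\kappa(1+o(1))$. If $a<0$, we have (iii). If $a>0$, the pairs in Theorem 4.2 satisfy

$$J(z)\ge J(z')\ge c\,d(z')^\kappa\ge c\,d(z)^{3\kappa/2}.$$

Together with (4.4) and Lemma 3.1, this gives (i).

If instead $m$ vanishes near $0$, then $\hat\xi$ is a strong local minimizer by Theorem 4.2 and Lemma 3.1. The set $\{J=0,\ d>0\}\subset\Sigma$ accumulates at a point where $d=0$, and curve selection gives (ii). □

*Proof of Corollary 2.7.* By the Gronwall inequality, the maps $(J,\Phi)$ of the two problems differ at $z$ by $O(d(z)^{k+1})$. The two problems have the same multipliers, so Lemma 3.2 applies to both. Thus a pair $z$ admissible for one problem is within $O(d(z)^{k+1})$ of a pair admissible for the other, and their costs differ by $O(d(z)^{k+1})$. Both (i) and (iii) survive these errors. The conclusion of Lemma 3.1 persists because it depends only on the values of the fields along $\hat\xi$. □

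*Proof of Corollary 2.8.* Choose analytic coordinates centered at $x_T$ in which the given lift ends at $-dx^n$. Let $N_0:=\{x_0\}$, let $N_T$ be the $x^n$-axis, and minimize $x^n$. Assumptions 2.1–2.3 hold, and $\hat\xi$ is not a strong local minimizer. So (iii) holds for the system and, by Corollary 2.7, for its perturbations.

Let $\mathcal E$ be the end point map. The convex cone generated by $\mathcal E'(\hat z)(\mathcal Z-\hat z)$ has a single supporting direction, so it contains $\{x^n>0\}$. Choose $y_1,\dots,y_n\in\mathcal Z$ such that the vectors $\mathcal E'(\hat z)(y_l-\hat z)$ form a basis whose positive cone has $\partial_{x^n}$ in its interior. The inverse function theorem applies, uniformly for $z$ near $\hat z$, to

$$\theta\mapsto\mathcal E\Big(z+\sum_l\theta_l(y_l-z)\Big).$$

Hence every small displacement $v$ in a fixed cone about $\partial_{x^n}$ is attained with $\theta_l\ge0$ and $|\theta|\le C|v|$.

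For the pair $z$ given by (iii) we have $\mathcal E(z)=(0,\dots,0,-h)$, with $c\,r^k\le h\le Cr$. Thus a ball of radius $c\,h$ about the origin is attained by pairs with $d\le Cr$. □

### 4.4. Regular switchings

*Proof of Theorem 2.10.* By Lemma 3.1, $d(z)$ is small. Let $\Lambda=\Lambda_\eta$ correspond to the given multiplier. Choose short disjoint intervals $W_k$ centered at the $t_k$, on which $B>0$ and $H_l<\min(F,G)$ for $l\neq i,j$.

Given $z=(x,u)$, choose $\varepsilon$ so that the control $\bar u$ of $\bar z:=z(x,\varepsilon)$ satisfies $\int_{W_k}\bar u_j=\int_{W_k}u_j$ for every $k$. Then $|\varepsilon|\le C\,d(z)$. On $W_k$ let $w$ be the primitive of $u_j-\bar u_j$ which vanishes at both ends. It is nondecreasing before $t_k+\varepsilon_k$ and nonincreasing afterwards. Thus $w\ge0$ and

$$\|\dot w\|_{L^1(W_k)}^2=4\max_{W_k}w^2\le4\int_{W_k}w\,dt .$$

Let $\rho$ be the total integral of the components of $u$ other than $i,j$ inside the $W_k$, and other than the reference one outside them. Set $E:=\rho+\sum_k\int_{W_k}w$. Then $E\le C\,d(z)$ and $\|z-\bar z\|_1^2\le CE$.

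For any bounded adjoint covector associated with a point of the segment from $\bar z$ to $z$, integration by parts gives

$$-\int_{W_k}\sum_l(u_l-\bar u_l)H_l\,dt=\int_{W_k}wB\,dt+\int_{W_k}\sum_{l\ne i,j}u_l(F-H_l)\,dt+O(\rho\max w).$$

Outside the $W_k$ the reference index is maximizing with a uniform margin. Integrating (3.1) along the segment, we obtain

$$\Lambda(z)\ge\Lambda(\bar z)+cE,\qquad |\Phi(\bar z)|=|\Phi(\bar z)-\Phi(z)|\le CE .$$

By transversality there is an admissible $z'=z(x',\varepsilon')$ with $|x'-x|+|\varepsilon'-\varepsilon|\le CE$. The smooth function $\Lambda(z(x,\varepsilon))$ has a critical point at $(0,0)$, so $\Lambda(z')-\Lambda(\bar z)=o(1)E$. Hence $J(z)\ge J(z')+cE/2$. Since $\|z-z'\|_1^2\le CE$, the theorem follows. □

## 5. Two examples

In both examples the time interval is $[-1,1]$, the final point is free, and there are two fields, $X=\partial_s$ and $Y=\partial_y+\cdots$. Initially $s=0$ and $y=-1$, while the coordinate $a$ is free. It stays constant along trajectories. The reference trajectory has $a=0$, follows $Y$ for $t<0$, and follows $X$ for $t>0$.

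Along any trajectory, $s$ is a nonnegative nondecreasing function of $y\in[-1,b]$, where $b:=y(1)\le1$. The arcs of $X$ correspond to its jumps. Every nondecreasing function $s:[-1,0]\to[0,1]$ occurs, with $b=0$.

### 5.1. Singular arcs are needed

In $\mathbb R^4$, with coordinates $(a,s,y,w)$, let $Y=\partial_y+(s-y)^2\partial_w$, $w(-1)=-1/3$, and $c_T=w+(y-a^2)^2-a^8$. Then

$$J=\int_{-1}^b(s-y)^2dy-\tfrac13+(b-a^2)^2-a^8 .$$

Along the reference multiplier $H_X-H_Y=t|t|$, and $[X,[X,Y]]=2\partial_w$. So Assumptions 2.1–2.3 hold.

For a bang-bang control with at most $\nu$ arcs, $s$ is a step function with at most $\nu$ values. Hence the first two terms of $J$ add up to at least $b^3/(12\nu^2)$ if $b\ge0$, and to at least $b^3/3$ if $b<0$. It follows that $J>0$ for small $(a,b)\ne0$, and $J\ge0$ when $a=b=0$. Thus the reference is locally optimal among bang-bang trajectories with any fixed bound on the number of arcs.

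However, inserting at $t=0$ a singular arc of $(X+Y)/2$ of duration $2a^2$ gives $J=-a^8$.

### 5.2. Brackets of length four

*Proof of Theorem 2.9.* In $\mathbb R^5$, with coordinates $(a,s,y,v,w)$, let

$$Y=\partial_y+s\,\partial_v+\Big(s^3+y^6s+y^2s^2-\big(\tfrac14+a^2\big)v^2\Big)\partial_w .$$

Let $v=w=0$ initially, and take $c_0=0$ and $c_T=w+y^2$. Then $v(y)=\int_{-1}^ys$ and

$$J=\int_{-1}^b(s^3+y^6s)\,dy+\int_{-1}^b\Big(y^2s^2-\big(\tfrac14+a^2\big)v^2\Big)dy+b^2 . \tag{5.1}$$

Along the reference multiplier, $H_X-H_Y$ equals $t^7/7$ for $t\le0$ and $t^3$ for $t\ge0$. Moreover, $[X,[X,[X,Y]]]=6\partial_w$. This proves statement 1. The rest depends on the fact that $1/4$ is the sharp constant in Hardy's inequality.

*The reference is not a minimizer.* Fix $a\ne0$, and let $\sigma(y):=\max(|y|,\kappa)^{-3/2}$ on $[-1,0]$. For $s=\sigma$ and $b=0$, the second integral in (5.1) is at most

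$$\log\tfrac1\kappa+\tfrac13-(1+4a^2)\big(\log\tfrac1\kappa-4\big).$$

Fix $\kappa>0$ so small that this is negative. Now take $s(y):=h^3\sigma(y/h)$ on $[-h,0]$ and $s:=0$ before. Then $J=-c\,h^9+O(h^{10})<0$ for small $h$. Since $a$ is arbitrarily small, $\hat\xi$ is not a strong local minimizer.

*The gain is exponentially small.* Let $\bar v:=v(b)$ and $\epsilon:=e^{-1/|a|}$, with $\epsilon:=0$ if $a=0$. Near the reference, $|a|\le1/2$ and $\bar v\le1/4$. If $b<0$, extend $s$ by zero to $[b,0]$; this can only lower the second integral in (5.1).

On $[-1,0]$ put $g:=ys+v/2$. Then

$$\int_{-1}^0\big(y^2s^2-\tfrac14v^2\big)dy=\|g\|_{L^2}^2,\qquad \big(|y|^{1/2}v\big)'=-|y|^{-1/2}g .$$

The second identity gives $|y|\,v^2\le\|g\|_{L^2}^2\log(1/|y|)$. Using this for $|y|\ge\epsilon$, and $v\le\bar v$ elsewhere, we obtain

$$a^2\int_{-1}^0v^2dy\le\|g\|_{L^2}^2+\epsilon\bar v^2 .$$

If $b>0$, the interval $[0,b]$ contributes at least $-b\bar v^2\ge-b^2/2-\bar v^3/8$ to the second integral in (5.1). By Hölder's inequality, the first integral is at least $\bar v^3/4$. Hence

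$$J\ge\tfrac18\bar v^3-\epsilon\bar v^2+\tfrac12b^2\ge-64\,\epsilon^3 . \tag{5.2}$$

Since $|a|\le d(z)$, this excludes (iii). Statements (i) and (ii) fail because $\hat\xi$ is not a minimizer. The subanalytic description of $\mathcal Z_\nu$ in section 4.3 does not use Assumption 2.3. So, if $\hat z$ were not a local minimizer of some $(\text{sub-P}_\nu)$ containing it, we would have $m(r)\le-c\,r^k$ for some $k$, contrary to (5.2). This proves statement 2.

Finally, add $a^{2k}$ to $c_T$, with $k\ge1$ arbitrary. By (5.2), the new cost is positive for small $a\ne0$. For $a=0$ it is nonnegative, and it vanishes only if $\bar v=b=0$, that is, only on the reference trajectory. This proves statement 3. □
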